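\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}
\def\d{\mathrm d}\def\C{\mathscr C}\def\F{\mathcal F}\def\K{\mathcal K}

\title{\bf Isoperimetry for Neutral Functional SDEs:\\ Cheeger's Inequality and a $\log\log$ Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider neutral functional SDEs with a contractive neutral term, a one-sided Lipschitz drift, and a bounded, Lipschitz, uniformly elliptic diffusion coefficient which may depend on the past. Their path laws satisfy Cheeger's isoperimetric inequality with a dimension-free constant, uniform in time in the dissipative case. Let $k(\delta)$ bound the Lipschitz constant of the diffusion coefficient with respect to the last $\delta$ units of time. We prove that all such equations with a given modulus $k$ have superlinear isoperimetry for small sets if and only if $\int_0\log\log(1/k(\delta))\,\d\delta=\infty$. In that case we obtain an asymptotic lower bound which is attained when the horizon does not exceed the memory length. We also construct a smooth dissipative planar diffusion whose invariant measure satisfies Talagrand's inequality but no log-Sobolev inequality.
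\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on a metric space $(E,\d)$. For a Borel set $A$ put $A^r:=\{x:\d(x,A)<r\}$ and
\[
\mu^+(A):=\liminf_{r\downarrow0}\frac{\mu(A^r)-\mu(A)}r,\qquad
K_\mu(p):=\inf\Big\{\frac{\mu^+(A)}{\mu(A)}:\ 0<\mu(A)\le p\Big\}.
\]
Cheeger's inequality is the bound $\mu^+(A)\ge c\mu(A)(1-\mu(A))$ for all $A$. We call the isoperimetry of $\mu$ \emph{superlinear} if $K_\mu(p)\to\infty$ as $p\to0$. For the Wiener measure, $K_\mu(p)$ has order $\sqrt{\log(1/p)}$. Gaussian isoperimetry implies the log-Sobolev inequality
\begin{equation}\label{lsi}
\mu(F^2\log F^2)-\mu(F^2)\log\mu(F^2)\le C\mu(|\nabla F|^2),
\end{equation}
where $F$ is bounded and Lipschitz and $|\nabla F|$ is its local Lipschitz constant. Next in the usual hierarchy \cite{OV} comes Talagrand's inequality $T_2$, namely $W_2^2(\nu,\mu)\le2C\,\mathrm H(\nu|\mu)$ for all $\nu$. Here $W_2$ is the quadratic Wasserstein distance and $\mathrm H$ is the relative entropy.

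On path space, $T_2$ needs very little regularity. Djellout, Guillin and Wu \cite{DGW} obtained it for diffusions with multiplicative noise from the Girsanov theorem; see also \cite{Pal,U,WZ}. Bao and Yuan \cite{BY}, and then Bao, Wang and Yuan \cite{BWY}, proved it for neutral functional equations. The isoperimetric results known to us need more structure. Bakry and Ledoux \cite{BL} and Capitaine, Hsu and Ledoux \cite{CHL} use curvature bounds, and the recent time-uniform inequality of Lu \cite{Lu} concerns Langevin diffusions with additive noise. No such structure is available when the noise coefficient has memory. Even without memory, the authors of \cite{DGW} left \eqref{lsi} open and expected that it may fail for irregular coefficients. Measures on the line satisfying $T_2$ but not \eqref{lsi} were found in \cite{CG}.

We ask how much isoperimetry the equations of \cite{BY} possess. We keep their contraction, monotonicity, Lipschitz and boundedness conditions, and add uniform ellipticity. The answer has three parts.
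\begin{itemize}
\item Cheeger's inequality always holds, with a dimension-free constant. For dissipative equations the constant is independent of the horizon $T$ in all three metrics of \cite{BY} (Theorem \ref{T1}). Ellipticity cannot be omitted (Example \ref{E1}).
\item Suppose that changing the last $\delta$ units of the path affects the diffusion coefficient with Lipschitz constant $O(k(\delta))$. If $\int_0\log\log(1/k(\delta))\,\d\delta=\infty$, the isoperimetry is superlinear, at an explicit rate (Theorem \ref{T2}). When $T$ is at most the memory length, some equation attains the asymptotic bound (Theorem \ref{T3}).
\item If the integral is finite, then $K_\mu$ is bounded for an arbitrarily small perturbation, with modulus $k$, of the planar Ornstein--Uhlenbeck process (Theorem \ref{T3}).
\end{itemize}
The criterion thus describes the worst case among equations with a given $k$. The hypothesis of \cite[Theorem 2.1]{BY} corresponds to $k(\delta)=c\sqrt\delta$, so for uniformly elliptic equations in that class Cheeger's inequality has the optimal order. Finally, Example \ref{E2} confirms the expectation of \cite{DGW} for invariant measures, with smooth and uniformly elliptic coefficients.

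Our main tool is a coupling by change of measure in which the two solutions stay close \emph{almost surely}. It combines the asymptotic couplings of \cite{HMS,BWY2} with a singular drift, in the spirit of \cite{W11}; here the singularity is a barrier in space. We also use F\"ollmer's representation of entropy \cite{F,Le} and Marton's idea \cite{M} of studying a set through the measure conditioned on it.

Section 2 contains the coupling and Cheeger's inequality. Section 3 treats superlinear isoperimetry, and Section 4 proves sharpness.

\section{Cheeger's Inequality for Neutral Functional SDEs}

Fix $\tau,T>0$. Let $\C:=C([-\tau,0];\R^n)$, with the uniform norm $\|\cdot\|_\infty$, and write $X_t(\vartheta):=X(t+\vartheta)$ for the segment of a path. Consider
\begin{equation}\label{eq}
\d[X(t)-G(X_t)]=b(X_t)\d t+\sigma(X_t)\d W(t),\qquad X_0=\xi\in\C,
\end{equation}
where $W$ is an $m$-dimensional Brownian motion with its augmented filtration $(\F_t)$. We write $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert--Schmidt norms. Assume that, for some $\kappa\in(0,1)$, $L\ge1$ and all $\xi,\eta\in\C$,
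\begin{enumerate}
\item[(A1)] $|G(\xi)-G(\eta)|\le\kappa\|\xi-\eta\|_\infty$;
\item[(A2)] $b$ is Lipschitz on bounded sets and
\[2\langle\xi(0)-\eta(0)-G(\xi)+G(\eta),b(\xi)-b(\eta)\rangle\le L\|\xi-\eta\|_\infty^2;\]
\item[(A3)] $\|\sigma(\xi)-\sigma(\eta)\|_{HS}\le L\|\xi-\eta\|_\infty$ and $\|\sigma(\xi)\|\le L$;
\item[(A4)] $\sigma(\xi)\sigma(\xi)^*\ge L^{-2}I$.
\end{enumerate}
Then \eqref{eq} has a unique strong solution and its segment process is Markov; see \cite{BY,BWY}. Let $\P_\xi$ be the law of the solution on $C([0,T];\R^n)$. We call the equation \emph{dissipative} if, in addition,
\begin{enumerate}
\item[(D)] there are $\lambda_1>\lambda_2\ge0$ and probability measures $\nu_1,\nu_2$ on $[-\tau,0]$ such that
\begin{gather*}
|G(\xi)-G(\eta)|^2+\|\sigma(\xi)-\sigma(\eta)\|_{HS}^2\le L\int|\xi-\eta|^2\d\nu_1,\\
\begin{split}
2\langle\xi(0)-\eta(0)-G(\xi)+G(\eta),b(\xi)-b(\eta)\rangle+\|\sigma(\xi)-\sigma(\eta)\|_{HS}^2\\
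\le-\lambda_1|\xi(0)-\eta(0)|^2+\lambda_2\int|\xi-\eta|^2\d\nu_2 .
\end{split}
\end{gather*}
\end{enumerate}
The hypotheses of \cite[Theorem 2.1]{BY} imply (D). As in that paper, $\d_{\infty,2}$ is the uniform metric, $\d_{L^2}$ is the metric of $L^2([0,T])$, and
\[
\d_{\infty,1}(x,y)^2:=\sum_{0\le j<T}\ \sup_{j\le t\le(j+1)\wedge T}|x(t)-y(t)|^2 .
\]
The last metric dominates the other two. In Sections 2 and 3, the constants $c,C>0$ depend only on $\kappa,L,\tau$ unless stated otherwise.

\begin{thm}\label{T1}
Assume {\rm(A1)--(A4)}. There is $c_*=c_*(\kappa,L,\tau,T)>0$ such that, in each of the three metrics,
\[
\P_\xi^+(A)\ge c_*\P_\xi(A)(1-\P_\xi(A))
\]
for all $\xi\in\C$ and all Borel sets $A$. Under {\rm(D)}, $c_*$ can be chosen to depend only on $\kappa,L,\tau,\lambda_1,\lambda_2$.
\end{thm}

We prepare two lemmas. On a filtered space with a Brownian motion $B$, say that $Y$ \emph{has control $v$} if $v$ is progressively measurable, $\int_0^T|v|^2\d t<\infty$ a.s., and
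\[
\d[Y(t)-G(Y_t)]=\{b(Y_t)+\sigma(Y_t)v(t)\}\d t+\sigma(Y_t)\d B(t).
\]
If moreover $Y_0=\eta$, then
\begin{equation}\label{ent}
\mathrm H(\mathrm{Law}(Y)|\P_\eta)\le\frac12\E\int_0^T|v|^2\d t .
\end{equation}
For bounded $\int|v|^2\d t$ this follows from the Girsanov theorem and uniqueness in law. The general case follows by stopping $v$ and using the lower semicontinuity of entropy. From now on fix $\gamma\in(0,1]$ with $\kappa e^{\gamma\tau}<1$.

\begin{lem}\label{bar}
Assume {\rm(A1)--(A4)}. Let $X$ have control $h$, let $S\le T$ be a stopping time, and let a continuous adapted process $Y$ be given up to time $S$. Let $\rho>0$ be a constant and $h'$ a progressively measurable process with square integrable paths. Suppose that a.s.
\[
\|X_S-Y_S\|_\infty\le\rho,\qquad\int_S^Te^{t-S}|h-h'|\,\d t\le\rho/L .
\]
Then $Y$ can be continued on $[S,T]$ with a control $v$ so that, almost surely,
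\begin{gather}
\|X_t-Y_t\|_\infty\le C\rho e^{-\gamma(t-S)},\label{close}\\
|v-h'|\le L\|\sigma(X_t)-\sigma(Y_t)\|\,|h'|+L|g|,\quad\text{where}\quad
\E\Big(\int_S^T|g|^2\d t\,\Big|\,\F_S\Big)\le C\rho^2 .\label{cost}
\end{gather}
\end{lem}

\begin{proof}
Put $Z:=X-Y$, $M(t):=Z(t)-G(X_t)+G(Y_t)$, $f:=\sigma(X_t)(h-h')$, and
\[
a(t):=e^{-\gamma(t-S)}\Big(4\rho+\int_S^te^{\gamma(s-S)}|f(s)|\d s\Big),\quad
q:=\frac{|M|^2}{a^2},\quad y:=\frac1{1-q},\quad g:=\beta yM .
\]
The constant $\beta$ is chosen below. Note that $4\rho\le e^{\gamma(t-S)}a(t)\le5\rho$ and $q(S)\le1/4$. Solve
\[
\d[Y(t)-G(Y_t)]=\{b(Y_t)+\sigma(X_t)h'+g\}\d t+\sigma(Y_t)\d B(t)
\]
as long as $q<1$; the coefficients are locally Lipschitz in that region. The matrix $\sigma^\dagger:=\sigma^*(\sigma\sigma^*)^{-1}$ has norm at most $L$, and $Y$ has the control
\[
v:=h'+\sigma^\dagger(Y_t)\{(\sigma(X_t)-\sigma(Y_t))h'+g\}.
\]
While $q<1$ we have $|Z(t)|\le a(t)+\kappa\|Z_t\|_\infty$. Hence
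\[
\sup_{S-\tau\le s\le t}e^{\gamma(s-S)}|Z(s)|\le\frac{5\rho}{1-\kappa e^{\gamma\tau}} .
\]
This gives \eqref{close} and $\|Z_t\|_\infty\le Ca(t)$, and rules out explosion before $q$ reaches $1$.

Since $a'=-\gamma a+|f|$, It\^o's formula, (A2) and (A3) yield
\[
\d q\le\{C_1+2(\sqrt q-q)|f|/a-2\beta qy\}\d t+\d N,\qquad\d\langle N\rangle\le C_1\d t,
\]
for a local martingale $N$ and a constant $C_1$ independent of $\beta$. Take $\beta=2C_1+1$. We use $\sqrt q-q\le1-q$, $qy^2=y^2-y$ and $2\le2y\le y^2+1$ to get
\[
\d\log y=y\,\d q+\tfrac12y^2\d\langle N\rangle\le\{\beta-y^2+2|f|/a\}\d t+y\,\d N .
\]
Moreover $\int_S^T|f|/a\,\d t\le1/4$. Let $\zeta_j$ be the first time at which $y=j$, or $T$ if there is none. Multiplying by $e^{-2\gamma(t-S)}$ and using $\log y\ge0$, we obtain for $j\ge2$
\[
\E\Big(e^{-2\gamma(\zeta_j-S)}\log y(\zeta_j)+\int_S^{\zeta_j}e^{-2\gamma(t-S)}y^2\d t\,\Big|\,\F_S\Big)\le1+\frac\beta{2\gamma}.
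\]
Let $j\to\infty$. The first term shows that $q$ does not reach $1$ on $[S,T]$. The second gives \eqref{cost}, because $|g|\le5\beta\rho e^{-\gamma(t-S)}y$.
\end{proof}

\begin{lem}\label{syn}
Assume {\rm(A1)--(A3)}. If $X$ and $Y^0$ start from $\xi$ and have controls $h$ and $0$, then
\[
\E\,\d_{\infty,1}(X,Y^0)^2\le\Gamma\,\E\int_0^T|h|^2\d t
\]
with $\Gamma=\Gamma(\kappa,L,T)$. Under {\rm(D)} one can take $\Gamma=\Gamma(\kappa,L,\tau,\lambda_1,\lambda_2)$.
\end{lem}

\begin{proof}
For $\d_{\infty,2}$ the first assertion is the Gronwall estimate in the proofs of \cite[Theorem 2.3]{BY} and \cite[Lemma 2.2]{BWY}, and $\d_{\infty,1}^2\le(T+1)\d_{\infty,2}^2$.

Assume (D), let $C$ depend also on $\lambda_1,\lambda_2$, and suppose that $\E\int|h|^2\d t<\infty$. Define $Z,M$ as above with $Y^0$ in place of $Y$, and put $\Sigma(t):=\sigma(X_t)-\sigma(Y_t^0)$. It\^o's formula gives
\begin{equation}\label{ito}
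\d|M|^2\le\Big\{-\lambda_1|Z|^2+\lambda_2\int|Z_t|^2\d\nu_2+2L|M||h|\Big\}\d t+2\langle M,\Sigma\,\d B\rangle .
\end{equation}
Since $Z_0=0$, we have $\int_0^T\!\int|Z_t|^2\d\nu_i\,\d t\le\int_0^T|Z|^2\d t$ for $i=1,2$. In particular $\int_0^T(|M|^2+\|\Sigma\|_{HS}^2)\d t\le C\int_0^T|Z|^2\d t$. Taking expectations in \eqref{ito} and using $\lambda_1>\lambda_2$, we obtain $\E\int_0^T|Z|^2\d t\le C\E\int_0^T|h|^2\d t$. Thus
\[
\E\int_0^TJ\,\d t\le C\E\int_0^T|h|^2\d t,\qquad J:=|M|^2+\|\Sigma\|_{HS}^2+\int|Z_t|^2\d\nu_2+|h|^2 .
\]
Set $M=0$ at negative times and $J=0$ outside $[0,T]$. Integrate \eqref{ito} from $s\in[j-1,j]$, apply the Burkholder--Davis--Gundy and Young inequalities, and average over $s$. This gives
\[
\E\sup_{j\le t\le(j+1)\wedge T}|M(t)|^2\le C\E\int_{j-1}^{j+1}J\,\d t .
\]
Finally, (A1) implies $|Z(t)|\le C\sup_{s\le t}e^{-\gamma(t-s)}|M(s)|$. Sum over $j$ and apply Young's convolution inequality for sequences.
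\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
It suffices to treat $\d_{\infty,1}$. Let $p:=\P_\xi(A)\in(0,1)$, $s:=p(1-p)$ and $0<r\le1/2$.

({\bf1}) \emph{A small tilt.} Let $X$ solve \eqref{eq} and write
\begin{equation}\label{mart}
p(t):=\P(X\in A|\F_t)=p+\int_0^t\langle z,\d W\rangle .
\end{equation}
Define $\Q:=\{1+r(1_A(X)-p)\}\P$, so that $\Q(X\in A)=p+rs$. Under $\Q$ the process $X$ has control $h:=rz/\{1+r(p(t)-p)\}$ with respect to $B:=W-\int_0^\cdot h\,\d t$. The density process lies in $[1/2,3/2]$, and $\E(\int_S^T|z|^2\d t|\F_S)=p(S)(1-p(S))$. Therefore, for every stopping time $S\le T$,
\begin{equation}\label{h}
\E^\Q\int_0^T|h|^2\d t\le6r^2s,\qquad\E^\Q\Big(\int_S^T|h|^2\d t\,\Big|\,\F_S\Big)\le3r^2 .
\end{equation}

({\bf2}) \emph{Choice of the barrier.} Let $Y^0$ start from $\xi$ with control $0$, and put $D:=\d_{\infty,1}(X,Y^0)$. By Lemma \ref{syn},
\[
\sum_{i\ge0}4^ir^2\,\Q(D>2^ir)\le\tfrac43\E^\Q D^2\le8\Gamma r^2s .
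\]
So, for any integer $i_0\ge1$, there is $\rho=2^ir$ with $0\le i<i_0$ and $\rho^2\Q(D>\rho)\le8\Gamma r^2s/i_0$.

The $\d_{\infty,1}$-distance between the restrictions of $X$ and $Y^0$ to $[0,t]$ is increasing and left continuous in $t$. Let $S$ be the infimum of the times at which it exceeds $\rho$, or $T$ if there are none. Take $Y=Y^0$ up to $S$, and continue it by Lemma \ref{bar} with $h'=h$. By \eqref{close},
\[
\d_{\infty,1}(X,Y)<C_2r\quad\text{a.s.},\qquad C_2:=C2^{i_0}.
\]
The control of $Y$ vanishes before $S$. Hence \eqref{cost} and \eqref{h} give
\[
\E^\Q\int_0^T|v|^2\d t\le C\rho^2\Q(S<T)\le C\Gamma r^2s/i_0 .
\]
By \eqref{ent} we can fix $i_0$, depending only on $C\Gamma$, so that $\mathrm H(\mathrm{Law}_\Q(Y)|\P_\xi)<r^2s/16$.

({\bf3}) \emph{Conclusion.} We have $\Q(Y\in A^{C_2r})\ge p+rs$. Suppose that $\P_\xi(A^{C_2r})\le p+rs/2$. Then the entropy above is at least the relative entropy of the Bernoulli laws with parameters $p+rs$ and $p+rs/2$. The second derivative of the latter in its first parameter $x$ is $1/(x(1-x))$, which is at least $1/(2s)$ on $[p,p+rs]$. The entropy is therefore at least $r^2s/16$, a contradiction. Thus $\P_\xi(A^{C_2r})>p+rs/2$, and we can take $c_*=1/(2C_2)$.
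\end{proof}

\begin{rem}
Inserted in the Girsanov argument of \cite{BY}, Lemma \ref{syn} also shows that the $T_2$ constant for $\d_{\infty,1}$ in \cite[Theorem 2.1]{BY} can be chosen independent of the horizon.
\end{rem}

The inequality $T_2$ holds without (A4) by \cite[Theorem 2.3]{BY}. Cheeger's inequality does not.

\begin{exa}\label{E1}
Let $T=2$, $e_0(t):=\sqrt2\sin(\pi t)1_{[0,1]}(t)$ and $e_j(t):=\sqrt2\sin(\pi jt)1_{[1,2]}(t)$ for $j\ge1$. Choose $1$-Lipschitz functions $g_j$ supported in $(\frac342^{-j},\frac542^{-j})$, with $g_j(u)=u-2^{-j}$ near $2^{-j}$. The system
\[
\d Z=\d t,\quad\d U=e_0(Z)\d W^1,\quad\d V=\d W^2,\quad\d Y=\sum_{j\ge1}g_j(U)e_j(Z)\d W^2,
\]
started from $0$, satisfies (A1)--(A3). We use the uniform metric. The variables $U(2)$ and $\zeta_j:=-\int_1^2e_j'V\d t$ are independent standard Gaussians, and $\zeta_j$ is a $Cj$-Lipschitz function of the path. Let $J$ be the first index maximizing $\zeta_j$ over $N\le j<2N$, and set
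\[
A_N:=\Big\{U(2)>2^{-J},\ \ Y(2)=\sum_jg_j(U(2))\zeta_j\Big\}.
\]
The second condition holds a.s., so $\P_0(A_N)\to1/2$.

Take $r$ small, depending on $N$. Consider a sample path outside $A_N$ at distance less than $r$ from a path in $A_N$. If the two paths have different indices $J$, then two of the $\zeta_j$, $N\le j<2N$, differ by at most $CNr$, and $-r<U(2)\le2^{-N}$. This has probability at most $CN^3r(2^{-N}+r)$. If the indices agree, then $0\le2^{-J}-U(2)<r$. If also $\zeta_J>1$, the path in $A_N$ has $Y(2)>0$, which forces $(2^{-J}-U(2))\zeta_J<r$ for the sample path. Consequently
\[
\P_0^+(A_N)\le CN^32^{-N}+\E\frac1{1\vee\max_{N\le j<2N}\zeta_j}\longrightarrow0 .
\]
\end{exa}

\section{Superlinear Isoperimetry}

In this section the metric is $\d_{\infty,2}$. A \emph{memory modulus} is a continuous, strictly increasing function $k:[0,\tau]\to[0,1/e)$ with $k(0)=0$. We assume that
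\begin{enumerate}
\item[(A5)] $\|\sigma(\xi)-\sigma(\eta)\|_{HS}\le Lk(\delta)\|\xi-\eta\|_\infty$ whenever $0<\delta\le\tau$ and $\xi=\eta$ on $[-\tau,-\delta]$.
\end{enumerate}
No such condition is imposed on $b$ or $G$. For large $u$ define
\[
\Delta(u):=k^{-1}\big(\exp(-e^u)\big).
\]
This function decreases to $0$ and is the inverse of $\log\log(1/k)$. Hence the condition
\begin{equation}\label{LL}
\int_0^\tau\log\log\frac1{k(\delta)}\,\d\delta=\infty
\end{equation}
is equivalent to $\int^\infty\Delta(u)\d u=\infty$.

\begin{thm}\label{T2}
Assume {\rm(A1)--(A5)} and \eqref{LL}. For every $T>0$ and $\xi\in\C$, the function $K:=K_{\P_\xi}$ satisfies $K(p)\to\infty$ as $p\to0$, and
\begin{equation}\label{rate}
\limsup_{p\to0}\int_{\log\log K(p)}^{\log\log\log(1/p)}\Delta(u)\,\d u\le T\log2 .
\end{equation}
\end{thm}

The proof builds up the horizon from shorter and shorter intervals. Write $\ell_\xi(A):=-\log\P_\xi(A)$. Let $\K(t,V)$ be the infimum of $\P_\xi^+(A)/\P_\xi(A)$ over all horizons $T\le t$, all $\xi$, and all Borel sets with $V\le\ell_\xi(A)<\infty$.

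\begin{lem}\label{short}
Assume {\rm(A1)--(A5)}.
\begin{enumerate}
\item[\rm(i)] For every horizon, if $0<\rho\le1$ and $\|\xi-\eta\|_\infty\le\rho$, then
\[\ell_\eta(A^{C\rho})\le\ell_\xi(A)+C\rho(1+\ell_\xi(A)).\]
\item[\rm(ii)] There is $t_*\in(0,1\wedge\tau]$, depending only on $\kappa,L,\tau$, such that $\K(t,V)\ge c\sqrt V$ whenever $t\le t_*$, $V\ge8$ and $k(t)\sqrt V\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $\P_\xi(A)>0$. Let $\Q:=\P(\,\cdot\,|X\in A)$ and $h(t):=z(t)/p(t)$, in the notation of \eqref{mart}. Under $\Q$, the process $B:=W-\int_0^\cdot h\,\d t$ is a Brownian motion and $X$ has control $h$. By F\"ollmer's formula \cite{F,Le},
\begin{equation}\label{fol}
\E^\Q\int_0^T|h|^2\d t=2\ell_\xi(A),\qquad\d\log p(t)=\langle h,\d B\rangle+\tfrac12|h|^2\d t .
\end{equation}
Suppose $Y$ starts from $\eta$, has control $v$, and is $\Q$-a.s. at distance less than $r$ from $X$. Its law is then carried by $A^r$, so \eqref{ent} gives
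\begin{equation}\label{mar}
\ell_\eta(A^r)\le\frac12\E^\Q\int_0^T|v|^2\d t .
\end{equation}
For a stopping time $S$ write $\|v\|_S^2:=\E^\Q\int_S^T|v|^2\d t$.

(i) Apply Lemma \ref{bar} with $S=0$ and $h'=h$. It gives $\|v\|_0\le(1+C\rho)\|h\|_0+C\rho$. Now use \eqref{fol} and \eqref{mar}.

(ii) Let $T\le t$ and $\ell_\xi(A)\ge V$. Since $p(T)=1$ under $\Q$, there is a first time $S$ with $p(S)=e^{-V}$. By \eqref{fol},
\[
V=\int_S^T\langle h,\d B\rangle+\frac12\int_S^T|h|^2\d s,\qquad\|h\|_S^2=2V .
\]
Let $S'$ be the first time at which $\int_S^\cdot|h|^2\d s=V$, or $T$ if there is none. In the latter case $\int_S^{S'}\langle h,\d B\rangle>V/2$. By Chebyshev's inequality this has probability at most $4/V\le1/2$. Hence $\E^\Q\int_S^{S'}|h|^2\d s\ge V/2$.

For small $\rho$ put $\alpha:=\rho/(3L\sqrt{tV})\le1$ and $h':=(1-\alpha1_{[S,S']})h$. Then
\[
\int_S^Te^{s-S}|h-h'|\d s\le\rho/L,\qquad\|h'\|_S\le\sqrt{2V-\alpha V/2}\le\sqrt{2V}-c\rho/\sqrt t .
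\]
Take $Y=X$ up to $S$ and continue it by Lemma \ref{bar}. For $s\le T$ the segments $X_s$ and $Y_s$ agree on $[-\tau,-t]$. Thus $\|\sigma(X_s)-\sigma(Y_s)\|\le Ck(t)\rho$ by (A5), and \eqref{cost} yields
\[
\|v\|_S\le\sqrt{2V}-c\rho/\sqrt t+C\rho k(t)\sqrt V+C\rho\le\sqrt{2V}-\rho
\]
if $t_*$ is small enough. Before $S$ we have $v=h$. So \eqref{mar} gives
\[
\ell_\xi(A^{C\rho})\le\ell_\xi(A)-\rho\sqrt{2V}+\rho^2/2 .
\]
Let $\rho\to0$.
\end{proof}

\begin{lem}\label{cat}
Assume {\rm(A1)--(A5)}. For $s,t>0$, $V,V'\ge1$ and $\epsilon\in(0,1)$,
\[
\K(s+t,V+V'+1)\ge\min\big\{(1-\epsilon)\K(t,V),\ c\epsilon\K(s,V')-CV\big\}.
\]
\end{lem}

\begin{proof}
It is enough to consider a horizon $s'+t$ with $0<s'\le s$. Let $0<P:=\P_\xi(A)\le e^{-V-V'-1}$, and let $\mu$ be the law of the path on $[0,s']$. For a path $x$ on this interval with $x(0)=\xi(0)$, let $A_x\subset C([0,t];\R^n)$ be the set of continuations of $x$ which produce a path in $A$. Put
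\[
F(x):=\P_{x_{s'}}(A_x),\qquad F_r(x):=\P_{x_{s'}}((A^r)_x).
\]
By the Markov property, $\mu(F)=P$ and $\mu(F_r)=\P_\xi(A^r)$.

Suppose first that $\mu(F1_{\{F\le e^{-V}\}})\ge(1-\epsilon)P$. Since $F_r(x)\ge\P_{x_{s'}}((A_x)^r)$, Fatou's lemma gives $\P_\xi^+(A)\ge(1-\epsilon)\K(t,V)P$.

Otherwise, with $a_0:=e^{-V}/2$, we have
\begin{equation}\label{lev}
\int_{a_0}^1\mu(F>a)\,\d a=\mu((F-a_0)_+)\ge\frac{\epsilon P}2,\qquad\mu(F>a_0)\le\frac P{a_0}\le e^{-V'} .
\end{equation}
Let $F(x)>a_0$, and let $x'$ start at $\xi(0)$ and be at distance less than $r\le1$ from $x$. By Lemma \ref{short}(i), with $C\ge1$,
\[
F_{Cr}(x')\ge\P_{x'_{s'}}((A_x)^{Cr})\ge\omega F(x),\qquad\omega:=e^{-3CrV}.
\]
Thus, up to a $\mu$-null set, $\{F_{Cr}>\omega a\}$ contains $\{F>a\}^r$ when $a\ge a_0$. It contains $\{F>a\}$ for every $a$. Therefore
\[
\P_\xi(A^{Cr})\ge\omega\int_0^1\mu(F_{Cr}>\omega a)\,\d a\ge\omega\Big\{P+\int_{a_0}^1\big[\mu(\{F>a\}^r)-\mu(F>a)\big]\d a\Big\}.
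\]
Subtract $P$, divide by $r$, and use Fatou's lemma and \eqref{lev}. We obtain $C\P_\xi^+(A)\ge\epsilon\K(s,V')P/2-3CVP$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $a>2$. For large $u_0$ and $j\ge0$ put
\[
u_j:=u_0+j\log a,\qquad V_j:=\exp(e^{u_j}),\qquad t_j:=\Delta(u_j).
\]
Then $V_{j+1}=V_j^a$ and $k(t_j)=1/V_j$. Lemma \ref{short}(ii) gives $\K(t_0,V_0)\ge c_0\sqrt{V_0}$ for some $c_0\in(0,1]$.

Apply Lemma \ref{cat} with $s=t_{j+1}$, $t=t_0+\dots+t_j$, $V=V_j$, $V'=V_{j+1}-V_j-1$ and $\epsilon=2^{-j-2}$. By Lemma \ref{short}(ii), the second term of the minimum is at least $c2^{-j}V_j^{a/2}-CV_j$. This exceeds $V_j$ for all $j$ once $u_0$ is large. Since $\prod_j(1-2^{-j-2})\ge1/2$, induction gives
\begin{equation}\label{iter}
\K(t_0+\dots+t_j,V_j)\ge\tfrac12c_0\sqrt{V_0},\qquad j\ge0 .
\end{equation}

Given a small $p$, let $u_*:=\log\log\log(1/p)$ and define $u_0$ by $\int_{u_0}^{u_*}\Delta\,\d u=T\log a$. By \eqref{LL} this is possible, and $u_0\to\infty$ as $p\to0$. Choose $j$ with $u_j\le u_*<u_{j+1}$. Then $V_j\le\log(1/p)$ and, since $\Delta$ decreases,
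\[
t_0+\dots+t_j\ge\frac1{\log a}\int_{u_0}^{u_{j+1}}\Delta\,\d u\ge T .
\]
So \eqref{iter} gives $K(p)\ge\frac12c_0\sqrt{V_0}\to\infty$, and $\log\log K(p)\ge u_0-1$ for small $p$. The integral in \eqref{rate} is therefore at most $T\log a+\Delta(u_0-1)$. Let $p\to0$ and then $a\downarrow2$.
\end{proof}

\section{Sharpness}

For $0<\varepsilon\le1$ and a Lipschitz functional $f:C([-\tau,0];\R^2)\to[0,1]$, consider
\begin{equation}\label{ex}
\d U=-U\d t+\d W^1,\qquad\d Y=-Y\d t+\{1+\varepsilon f(U_t,Y_t)\}\d W^2,
\end{equation}
with zero initial segment. Let $\P_0$ be its law on $[0,T]$, and let $K:=K_{\P_0}$ for the uniform metric.

\begin{thm}\label{T3}
Let $k$ be a memory modulus and let $\varepsilon\in(0,1]$ satisfy $2\tau\varepsilon^2<1$. If \eqref{LL} holds, assume also that $T\le\tau$. There is $f$ such that \eqref{ex} satisfies {\rm(A1)--(A5)}, {\rm(D)} and the hypotheses of {\rm\cite[Theorem 2.1]{BY}}, and has the following properties.
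\begin{enumerate}
\item[\rm(i)] If \eqref{LL} fails, then $K(p)$ stays bounded as $p\to0$.
\item[\rm(ii)] If \eqref{LL} holds, then equality holds in \eqref{rate}.
\item[\rm(iii)] In both cases $\P_0$ satisfies no log-Sobolev inequality \eqref{lsi}, either for $\d_{\infty,2}$ or for $\d_{L^2}$.
\end{enumerate}
\end{thm}

The construction is a cascade of excursions of decreasing size, each of which raises the noise level for the next. Falling slightly short in one excursion makes the next one far less likely. Essentially only the last and smallest excursion then contributes to the boundary measure. As the equation is autonomous, a large initial excursion of $U$ is used as a clock.

\begin{proof}
We may assume $T\le\tau$, since sets of paths on a shorter interval can be regarded as cylinder sets. Unless stated otherwise, Lipschitz constants and enlargements in this proof refer to $L^2$ norms.

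({\bf1}) \emph{One cascade.} Fix $\theta\in(0,1/30]$ and $h\in(0,T/10]$, and put $a:=2-3\theta$. In Steps 1--4 the constants $c,C$ depend on $h,T$. The number $R_1$ is taken sufficiently large in terms of $\varepsilon,\theta,h,T,k$, independently of the integer $N$ below. Set
\[
R_{j+1}:=R_j^a,\qquad d_j:=k^{-1}(R_j^{-\theta}),\qquad j\ge1 .
\]
For large $R_1$, a factor $C^j$ is smaller than any prescribed positive power of $R_j$, for all $j$ simultaneously. We use this repeatedly. Let $N\ge1$ satisfy
\begin{equation}\label{bud}
d_1+\dots+d_N\le T-5h,\qquad\text{and put}\quad\Lambda:=R_{N+1}.
\end{equation}

Let $J_{N+1}:=(0,h)$. For $j=N,\dots,1$, let $J_j$ be the open interval of length $3h2^{-j}$ with $\inf J_j=\sup J_{j+1}+d_j$. By \eqref{bud} these intervals lie in $(0,T-h)$. Let $I_j$ be the middle third of $J_j$. Let $\omega_j$ be the trapezoidal function equal to $1$ on $I_j$ and to $0$ outside $J_j$.

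By rescaling one smooth nonnegative bump, choose $\Psi_j$ supported in $I_j$ and $\Psi$ supported in $(0,h)$. Normalize them so that $\psi_j:=\Psi_j-\Psi_j'$ and $\psi:=\Psi-\Psi'$ have $L^2$ norm $1$. Put $v_j:=\int\Psi_j^2\le1$ and $v:=\int\Psi^2$. Then $v_j^{-1}+\|\psi_j'\|_{L^1}+\mathrm{Lip}(\omega_j)\le C^j$.

Choose $c_0>0$ such that
\begin{equation}\label{c0}
w(t):=v^{-1}\int_0^te^{s-t}\Psi(s)\d s\ge4c_0,\qquad h\le t\le T .
\end{equation}
Let $\chi(x):=1\wedge(x_+/c_0)$ and $\phi(x):=1\wedge(1+x)_+$. Let $\Pi$ be the trapezoidal function equal to $1$ on $[\Lambda/2,\Lambda^2]$ and to $0$ outside $(\Lambda/4,2\Lambda^2)$. Write $\bar y$ for the truncation of $y$ at $\pm\Lambda^{2/3}$. For a segment $(u,y)$ define
\begin{gather*}
\mathfrak a:=d_N+\int_{-T}^{-d_N}\chi(u(s)/\Lambda)\d s,\qquad
z_{N+1}:=\max_{-T\le\vartheta\le-d_N-h}\int\psi(s-\vartheta)u(s)\d s,\\
z_j:=\int_{-T}^0\psi_j(s+\mathfrak a)\bar y(s)\d s\quad(2\le j\le N),\\
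f_\Lambda(u,y):=\Pi\big(\|u\|_{L^2(-T,-d_N)}\big)\sum_{j=1}^NR_j^{-\theta}\,\omega_j(\mathfrak a)\,\phi(z_{j+1}-R_{j+1}).
\end{gather*}
At most one term of the sum is nonzero, so $0\le f_\Lambda\le1$.

We check the modulus. If $\mathfrak a\in J_j$ is held fixed, then $z_{j+1}$ is $1$-Lipschitz and involves only $[-T,-d_j]$; its term has the factor $R_j^{-\theta}=k(d_j)$. The sum is $C^N\Lambda^{2/3}$-Lipschitz in $\mathfrak a$. Both $\mathfrak a$ and the factor $\Pi$ are $C/\Lambda$-Lipschitz and involve only $[-T,-d_N]$. Since $C^N\Lambda^{-1/3}\le k(d_N)$, it follows that $f_\Lambda$ is $2$-Lipschitz and
\begin{equation}\label{mod}
|f_\Lambda(\xi)-f_\Lambda(\eta)|\le2k(\delta)\|\xi-\eta\|_{L^2}\quad\text{if }\xi=\eta\text{ on }[-\tau,-\delta].
\end{equation}

({\bf2}) \emph{The clock.} Define the following functionals of a path $(U,Y)$ on $[0,T]$:
\begin{gather*}
x_*:=\int_0^h\psi U\d t,\qquad\Xi:=\max_{-T\le\vartheta\le T-h}\int_0^T\psi(t-\vartheta)U(t)\d t,\\
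\Theta:=\int_0^h\{1-\chi(U/\Lambda)\}\d t\in[0,h],\qquad x_j:=\int_0^T\psi_j(t-\Theta)\bar Y(t)\d t .
\end{gather*}
As in Step 1, $x_*$, $\Xi$ and all the $x_j$ are $2$-Lipschitz. Integration by parts shows that $x_*=\int\Psi\,\d W^1$ has variance $v$. Likewise, $\Xi$ is the maximum of a continuous centered Gaussian process with variances at most $v$. The Gaussian concentration bound $\P(\Xi\ge\E\Xi+r)\le e^{-r^2/2v}$ \cite[Theorem 7.1]{L} gives
\begin{equation}\label{Xi}
\P(\Xi\ge\Lambda-2)\le e^{C\Lambda}\P(x_*\ge\Lambda)\le e^{-\Lambda}.
\end{equation}
For $\alpha\in(0,1/2]$ let
\[
\mathcal G:=\Big\{x_*\ge(1-\alpha)\Lambda,\ \ \min_{[h,T]}U\ge c_0\Lambda,\ \ \|U\|_{L^2(0,T)}\le\Lambda^2\Big\}.
\]
The centered Gaussian process $U-x_*w$ is independent of $x_*$. If the first condition of $\mathcal G$ holds and the second fails, its uniform norm is at least $c_0\Lambda$ by \eqref{c0}. This has probability at most $Ce^{-(1-\alpha)^2\Lambda^2/2v-c\Lambda^2}$. The third condition fails with probability at most $Ce^{-c\Lambda^4}$. So we can fix $\alpha=\alpha(h,T)$ such that
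\begin{equation}\label{bad}
\P\big(\{x_*\ge(1-\alpha)\Lambda\}\setminus\mathcal G\big)\le e^{-c\Lambda^2}\P(x_*\ge\Lambda).
\end{equation}
On $\mathcal G$, for $h+d_N\le t\le T$, the quantities of Step 1 evaluated at $(U_t,Y_t)$ satisfy
\begin{equation}\label{clock}
\Pi=1,\qquad\mathfrak a=t-\Theta,\qquad x_*\le z_{N+1}\le\Xi,\qquad z_{j+1}=x_{j+1}\ \text{ if }t-\Theta\in J_j,\ j<N .
\end{equation}

In Steps 3 and 4, let $f$ be any Lipschitz functional with values in $[0,1]$ such that
\begin{equation}\label{agree}
f(U_t,\cdot)=f_\Lambda(U_t,\cdot)\quad\text{on }\mathcal G,\text{ for all }t\le T .
\end{equation}
We shall find a Borel set $A$ with
\begin{equation}\label{goal}
0<\P_0(A^{1/2})\le e^{R_1^2}\P_0(A),\qquad\P_0(A^{1/2})\le e^{-\Lambda}.
\end{equation}

({\bf3}) \emph{The cascade given $U$.} Condition on $U$. Then $e^tY(t)$ is a martingale with bounded quadratic variation, so
\begin{equation}\label{Ybad}
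\P\Big(\sup_{t\le T}|Y(t)|>\Lambda^{2/3}\,\Big|\,U\Big)\le2e^{-c\Lambda^{4/3}} .
\end{equation}
Suppose that $\mathcal G$ occurs. With $\varepsilon_j:=\varepsilon R_j^{-\theta}$, define successively for $j=N,\dots,1$
\[
\hat x_j:=\int\Psi_j(t-\Theta)\{1+\varepsilon_j\phi(\hat x_{j+1}-R_{j+1})\}\d W^2(t),
\]
where $\hat x_{N+1}$ stands for $z_{N+1}(U_t)$. Integration by parts, \eqref{clock} and \eqref{agree} show that $x_j=\hat x_j$ for all $j$ outside the event in \eqref{Ybad}.

Given $U$ and $\hat x_N,\dots,\hat x_{j+1}$, the variable $\hat x_j$ is centered Gaussian, with variance between $v_j$ and $(1+\varepsilon_j)^2v_j$. For $j<N$ the variance is minimal if $\hat x_{j+1}\le R_{j+1}-1$ and maximal if $\hat x_{j+1}\ge R_{j+1}$. For $j=N$ it is minimal if $\Xi\le\Lambda-1$ and maximal if $x_*\ge\Lambda$.

Let $\bar\Phi$ be the standard Gaussian tail. Since $-(\log\bar\Phi)'(x)\le x+1$ for $x\ge0$, every centered Gaussian variable $\zeta$ with variance at least $v_j$ satisfies
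\begin{equation}\label{haz}
\P(\zeta\ge R_j-2)\le e^{4R_j/v_j}\,\P(\zeta\ge R_j).
\end{equation}
Put
\[
E_j:=R_j^2/v_j,\qquad\pi_j:=\prod_{i\le j}\bar\Phi\Big(\frac{\sqrt{E_i}}{1+\varepsilon_i}\Big).
\]
We use $e^{-x^2/2-2x}\le\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge1$, and $1-(1+\varepsilon_j)^{-2}\ge\varepsilon_j/2$. These give
\begin{equation}\label{off}
\log\frac{\bar\Phi((R_j-2)/\sqrt{v_j})}{\pi_j}\le-\frac{\varepsilon_jE_j}4+\frac{2R_j}{v_j}+2\sqrt{E_j}+3\sum_{i<j}E_i\le-R_j^{2-2\theta}.
\end{equation}
Indeed, $\varepsilon_jE_j\ge\varepsilon R_j^{2-\theta}$, while the positive terms total at most $C^jR_j^{2/a}$, and $2/a\le20/19$. Similarly $\pi_N\ge\exp(-\Lambda^{6/5})$.

For $i=1,2$ let $q_i(U):=\P(\hat x_j\ge R_j-i\text{ for all }j\le N\,|\,U)$. By \eqref{haz},
\begin{equation}\label{q1}
q_1\le\pi_Ne^{\sum_{j\le N}4R_j/v_j}\le e^\Lambda\pi_N,\qquad\text{and}\qquad q_1\ge\pi_N\ \text{ if }x_*\ge\Lambda .
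\end{equation}
Split the event defining $q_2$ according to the largest $j\ge2$ with $\hat x_j<R_j-1$. The part on which there is no such $j$ has conditional probability at most $e^{4R_1/v_1}q_1$. On the part with index $j$, the variance of $\hat x_{j-1}$ is minimal. By \eqref{haz} and \eqref{off}, this part has conditional probability at most
\[
\P\big(\hat x_i\ge R_i-1\text{ for }j<i\le N,\ \hat x_j\ge R_j\,\big|\,U\big)\,\pi_{j-1}\exp\big(4R_j/v_j-R_{j-1}^{2-2\theta}\big).
\]
The product of the first two factors is at most $q_1$. The last factor is at most $2^{-j}$, because $R_j=R_{j-1}^{2-3\theta}$. Hence
\begin{equation}\label{q2}
q_2\le2e^{4R_1/v_1}q_1\quad\text{on }\mathcal G .
\end{equation}

({\bf4}) \emph{Proof of \eqref{goal}.} For $(1-\alpha)\Lambda\le\lambda\le\Lambda$ set
\begin{gather*}
A_\lambda:=\{x_*\ge\lambda,\ \Xi\ge\Lambda-1,\ x_j\ge R_j-1\text{ for all }j\le N\},\\
F(\lambda):=\E\big(q_1(U);\ \mathcal G,\ x_*\ge\lambda,\ \Xi\ge\Lambda-1\big),\qquad P_*:=\pi_N\P(x_*\ge\Lambda).
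\end{gather*}
By \eqref{Xi}, \eqref{bad} and \eqref{q1}, we have $P_*/2\le F(\lambda)\le e^{C\Lambda}P_*$. The range of $\lambda$ contains $\lfloor\alpha\Lambda\rfloor$ unit steps. So there is $\lambda\in[(1-\alpha)\Lambda+1,\Lambda]$ with $F(\lambda-1)\le CF(\lambda)$. For $A:=A_\lambda$,
\[
A^{1/2}\subset A':=\{x_*\ge\lambda-1,\ \Xi\ge\Lambda-2,\ x_j\ge R_j-2\text{ for all }j\le N\}.
\]
Consider the three events
\begin{gather*}
\{x_*\ge(1-\alpha)\Lambda\}\setminus\mathcal G,\qquad\{\Xi\ge\Lambda-2,\ \sup|Y|>\Lambda^{2/3}\},\\
\mathcal G\cap\{\Lambda-2\le\Xi<\Lambda-1,\ \hat x_N\ge R_N-2\}.
\end{gather*}
By \eqref{Xi}, \eqref{bad}, \eqref{Ybad} and \eqref{off}, their probabilities divided by $P_*$ are respectively at most
\[
\exp(\Lambda^{6/5}-c\Lambda^2),\qquad2\exp(C\Lambda+\Lambda^{6/5}-c\Lambda^{4/3}),\qquad\exp(C\Lambda-R_N^{2-2\theta}).
\]
As $\Lambda=R_N^{2-3\theta}$, the total is at most $1/4$. Together with \eqref{q2}, this yields
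\[
\P_0(A)\ge F(\lambda)-P_*/4\ge F(\lambda)/2,\qquad\P_0(A')\le2e^{4R_1/v_1}F(\lambda-1)+P_*/4 .
\]
These bounds and \eqref{Xi} prove \eqref{goal}.

({\bf5}) \emph{Superposition.} Take a sequence of cascades, indexed by $i$, such that $h_i$ is nonincreasing, $\Lambda_{i+1}>8\Lambda_i^2$ and $N_i\to\infty$. Let $f:=\sup_if_{\Lambda_i}$. Then $f$ is $2$-Lipschitz and satisfies \eqref{mod}. Hence \eqref{ex} satisfies all the required assumptions, with $\lambda_1=2$ and $\lambda_2=4\tau\varepsilon^2$.

We verify \eqref{agree} for the $i$th cascade, on its event $\mathcal G$. Later cascades have $\Pi=0$, since $\|U\|_{L^2}\le\Lambda_i^2$. Consider an earlier cascade, and denote its parameters $h,d_N,\Lambda$ by $h',d',\Lambda'$. Its clock is at most $t\vee d'$, so its sum vanishes unless $t>h'+d'$. For such $t$,
\[
\|U\|_{L^2(0,t-d')}\ge x_*\ge\Lambda_i/2>2\Lambda'^2,
\]
and its factor $\Pi$ vanishes. Thus \eqref{goal} holds for every cascade.

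By \eqref{goal}, the increasing function $r\mapsto\log\P_0(A^r)$ has a derivative not exceeding $2R_1^2$ at some $r\in(0,1/2)$. Since $(A^r)^s\subset A^{r+s}$ and $\d_{L^2}\le\sqrt T\,\d_{\infty,2}$, each cascade gives
\begin{equation}\label{Kup}
K(e^{-\Lambda})\le2\sqrt T\,R_1^2 .
\end{equation}

It remains to choose the parameters. With $u_1:=\log\log R_1$ we have $d_j=\Delta(u_1+\log\theta+(j-1)\log a)$. Therefore
\begin{equation}\label{sum}
\sum_{j=1}^{N+1}d_j\le\frac1{\log a}\int_{u_1+\log(\theta/2)}^{u_1+N\log a}\Delta(u)\d u,\qquad u_1+N\log a=\log\log\Lambda .
\end{equation}
If \eqref{LL} fails, fix $\theta$, $h$ and a large $R_1$. By \eqref{sum}, condition \eqref{bud} holds for all $N$. Let $N_i$ increase rapidly. Then \eqref{Kup} and the monotonicity of $K$ prove (i).

If \eqref{LL} holds, let $\theta_i,h_i\downarrow0$. Now $\sum_jd_j=\infty$, and we take the largest $N$ satisfying \eqref{bud}; it tends to infinity with $R_1$. For large $R_1$, \eqref{Kup} gives $\log\log K(e^{-\Lambda})\le u_1+\log3$. By \eqref{sum} and the maximality of $N$, the integral in \eqref{rate} at $p=e^{-\Lambda}$ is at least
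\[
(T-5h)\log a-\log(6/\theta)\,\Delta\big(u_1+\log(\theta/2)\big).
\]
In the $i$th cascade choose $R_1$ so large that the subtracted term is at most $1/i$, $N_i\ge i$ and $\Lambda_i>8\Lambda_{i-1}^2$. With Theorem \ref{T2}, this proves (ii).

For (iii), put $r:=1/(2\lceil R_1^2\rceil)$. By \eqref{goal}, one of the sets $B=A,A^r,A^{2r},\dots$ satisfies $B^r\subset A^{1/2}$ and $\P_0(B^r)\le e\P_0(B)$. Test \eqref{lsi} with $(1-2\d_{L^2}(\cdot,B)/r)_+$. By Jensen's inequality the left side is at least $\Lambda\P_0(B)$. In either metric the gradient integral is at most $C_TR_1^4\P_0(B)$. Since $N_i\to\infty$, the ratio $\Lambda/R_1^4$ is unbounded along the sequence, and (iii) follows.
\end{proof}

\begin{rem}
Let $k(\delta)=\exp(-\exp(\delta^{-\beta}))$ with $\beta>0$. Under (A1)--(A5), superlinear isoperimetry is guaranteed exactly when $\beta\ge1$. For $\beta=1$, \eqref{rate} reads
\[
\liminf_{p\to0}\frac{\log\log K(p)}{\log\log\log(1/p)}\ge2^{-T},
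\]
and the constant $2^{-T}$ is attained when $T\le\tau$.
\end{rem}

We end with an equation without memory. Under their dissipativity condition, Djellout, Guillin and Wu \cite[Theorem 5.6]{DGW} proved $T_2$ for the invariant measure of a diffusion with bounded $\sigma$. Wang \cite{W16} obtained \eqref{lsi} for smooth elliptic coefficients under an additional curvature-type condition. The next example shows that some additional condition is necessary.

\begin{exa}\label{E2}
For every $\varepsilon\in(0,1/2)$ and every integer $l\ge1$, there are smooth $\alpha:\R^2\to\R$ and $g:\R^2\to\R^2$ with the following properties. The functions $\alpha-1$ and $g$, and their derivatives up to order $l$, are bounded by $\varepsilon$. The equation
\begin{equation}\label{mk}
\d X=\{-X+g(X)\}\d t+\sqrt{2\alpha(X)}\,\d W
\end{equation}
has an invariant probability measure $\mu$ which satisfies no log-Sobolev inequality. For small $\varepsilon$ the equation is dissipative, so $\mu$ is unique and satisfies $T_2$ by \cite{DGW}.

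To prove this, let $\mathbf e:=(1,0)$ and fix $j\ge2$. The arc $\{p:p_1=|p|^2,\ p_2\ge0,\ |p|\ge1/j\}$ is compact. So there is $\rho\in(0,1/2)$ such that
\begin{equation}\label{inc}
p\ne0,\qquad\big|\langle x,p\rangle/|p|^2-1\big|<\varepsilon
\end{equation}
whenever $|x-\mathbf e|<\rho$ and $p$ is within $\rho$ of the arc. Let $\chi$ be smooth, supported in the unit ball and equal to $1$ near $0$. The gradient of $x\mapsto\langle z,x-\mathbf e\rangle\chi((x-\mathbf e)/r)$ is bounded by $C_\chi|z|$, uniformly in $r$. Choose points $p^0=\mathbf e,p^1,\dots,p^M$ on the arc with $|p^M|=1/j$ and $C_\chi|p^{i+1}-p^i|<\rho/2$. Starting from $H_0(x):=|x|^2/2$, define
\[
H_{i+1}(x):=H_i(x)+\langle p^{i+1}-p^i,x-\mathbf e\rangle\chi((x-\mathbf e)/r_i).
\]
Inductively $\nabla H_i(\mathbf e)=p^i$, and we take $r_i<\rho$ so small that $|\nabla H_i-p^i|<\rho/2$ on $B(\mathbf e,r_i)$. Then \eqref{inc} holds with $p=\nabla H_M(x)$ for every $x\ne0$, and $|\nabla H_M(\mathbf e)|=1/j$. The function $\varphi_j:=H_M-H_0$ is supported in $B(\mathbf e,1/2)$. By taking the $r_i$ small we also ensure $|\varphi_j|\le1/16$.

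Let $R_{j+1}>4R_j$, let $\mathsf J$ be the rotation by $\pi/2$, and put
\[
S(x):=\frac{|x|^2}2+\sum_{j\ge2}R_j^2\varphi_j(x/R_j),\qquad\alpha:=\frac{\langle x,\nabla S\rangle}{|\nabla S|^2},\qquad q:=\frac{\langle x,\mathsf J\nabla S\rangle}{|\nabla S|^2},
\]
with $\alpha=1$ and $q=0$ at the origin. Then $S\ge|x|^2/4$, $|\alpha-1|<\varepsilon$ and $x=\alpha\nabla S+q\mathsf J\nabla S$. Define $g:=\nabla\alpha+\mathsf J\nabla q$. On the disjoint balls $B(R_j\mathbf e,R_j/2)$, the functions $\alpha$ and $q$ are fixed smooth functions of $x/R_j$, and elsewhere they are constant. So the derivative bounds hold if the $R_j$ are large enough. The flux
\[
(-x+g)e^{-S}-\nabla(\alpha e^{-S})=\mathsf J\nabla(qe^{-S})
\]
is divergence free. The coefficients of \eqref{mk} being Lipschitz, $\mu:=Z^{-1}e^{-S}\d x$ is invariant, where $Z$ is the normalizing constant.

Enlarging $R_j$, we may assume $|\nabla S|\le2R_j/j$ on $B(R_j\mathbf e,1)$. Fix a smooth $u$ supported in the unit ball with $\int u^2\d x=1$, and let $F_j:=e^{S/2}u(\cdot-R_j\mathbf e)$. The left side of \eqref{lsi} is at least $Z^{-1}\{(R_j-1)^2/4-C\}$, whereas $\mu(|\nabla F_j|^2)\le CZ^{-1}(1+R_j^2/j^2)$. Letting $j\to\infty$ shows that \eqref{lsi} fails.
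\end{exa}

\end{document}
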